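\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Innovation Pursuit: A Short Proof of\\ Exact Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
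Innovation Pursuit (iPursuit) separates data lying in a union of subspaces by solving a linear program whose solution should be orthogonal to every subspace but one. The main theorem of Rahmani and Atia gives two inequalities under which this happens. This paper proves that theorem by a single comparison. Given a feasible direction, we delete its component in the unwanted subspace and restore the linear constraint inside the innovation subspace. Near the oracle solution this move saves more than it costs, and convexity does the rest. The argument needs no Taylor expansion, first-order optimality condition or dual certificate. It also proves more: the two inequalities can be replaced by their sum, a further hypothesis can be dropped, and the oracle solution need not be unique. The resulting threshold is attained by a family of planar examples.
\end{abstract}

\begin{IEEEkeywords}
Subspace Clustering, Innovation Pursuit, Linear Programming, Exact Penalty, Permeance Statistic.
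\end{IEEEkeywords}

\section{Introduction}
High-dimensional data produced by several sources often lies in a union of low-dimensional subspaces, one for each source. Recovering these subspaces from unlabeled points is the task of subspace clustering \cite{vidal}. The task is hardest when the subspaces intersect in a space of large dimension, because points from different sources may then be strongly correlated.

The iPursuit algorithm of Rahmani and Atia \cite{RA,RAconf} was designed for this regime. It minimizes the $\ell_1$-norm of the inner products between a direction and the data, under one linear constraint. If the optimal direction is orthogonal to all the subspaces but one, its non-zero inner products expose that subspace. The main theorem of \cite{RA} (Theorem~2 there) guarantees this outcome under deterministic conditions. Here we give it a short, self-contained proof.

\subsection{Related work}
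The proof in \cite{RA} perturbs the solution of an oracle program, in which the search is confined to the correct subspace. One Taylor expansion yields a first-order optimality condition for the oracle program, and a second describes the full cost. The inequality to be proved is then split in two. One part is bounded directly. For the other, the perturbation is rescaled and decomposed again so that the optimality condition can be applied. We know of no different proof of the theorem, and the perturbation scheme reappears in the analysis of outlier detection in \cite[Lemma~14]{RL}. Later studies of iPursuit establish other statements: \cite{LRL} works under hypotheses that involve the largest value of the cost over unit directions in a cluster, and \cite{R22} bounds the weight of false connections instead of showing that there are none.

Several ingredients are older than iPursuit. The linear program was used for dictionary learning in \cite{SWW}, the permeance statistic comes from \cite{LMTZ}, and oracle programs were used for robust subspace recovery in \cite{XCS,ZL}.

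Two earlier arguments are especially close to ours. Zhu et al.\ \cite{Zhu} study the same linear program for a subspace with outliers, and they too bound its cost from below using a term linear in the inlier component. They control the outliers through a maximum over all directions, whereas the theorem considered here refers to the oracle solution only. The second is the exact penalty principle \cite[Proposition~2.4.3]{Clarke}, surveyed in \cite{Burke}. Its proof moves a point onto a constraint set and weighs the penalty saved against a Lipschitz bound on the loss. Our proof is an instance of that classical idea. None of the cited results is used below as a black box.

\subsection{Contributions}
The main contribution is the proof, which has one construction and two estimates. We keep from \cite{RA} the oracle program, the use of convexity to work near its solution, and the projection of the constraint vector onto the innovation subspace. The expansions, the optimality condition, the splitting and the rescaling are all replaced by evaluating the oracle cost at one explicit point.

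Three improvements come at no extra cost. First, one inequality, weaker than the two in \cite{RA}, suffices, and its constant is best possible. Second, the hypothesis of \cite{RA} that orders the two innovation subspaces is not needed, nor is uniqueness of the oracle solution. Third, the cost is shown to grow at least linearly with the distance from the innovation subspace.

\subsection{Notation and definitions}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_1$ for the $\ell_1$-norm of a vector. The sign function satisfies $\sgn(0)=0$. Sums of subspaces are written with $+$ and need not be direct.

\begin{definition}
The innovation subspace $\calI(\calS_2\perp\calS_1)$ is the orthogonal complement of $\calS_1$ within $\calS_1+\calS_2$.
\end{definition}

\begin{definition}
If the columns of $\bD_i$ lie in $\calS_i$, their permeance statistic is
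\[
\calP(\bD_i,\calS_i)=\min_{\bu\in\calS_i,\ \|\bu\|=1}\|\bu^T\bD_i\|_1 .
\]
We call $\bD_i$ indecomposable if its columns cannot be covered by two or more proper subspaces of $\calS_i$, none of which is contained in the sum of the others.
\end{definition}

Indecomposability is condition ii of \cite[Lemma~1]{RA}, which the main theorem of that paper assumes for the cluster to be identified.

\section{Proposed Approach}
This section describes the comparison, states the guarantee for two subspaces, and extends it to any number of subspaces. The proofs are given in full in the appendix. The data model is that of \cite{RA}.

\medskip
\noindent\textbf{Data Model 1.}
Up to a permutation of its columns, $\bD=[\bD_1\ \cdots\ \bD_N]$. The $n_i$ columns of $\bD_i$ are unit vectors in a subspace $\calS_i$ of $\mathbb{R}^{M_1}$ with orthonormal basis $\bV_i$. The columns of $\bD$ span $\calD=\calS_1+\cdots+\calS_N$, and no $\calS_i$ is contained in the sum of the other subspaces.

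\subsection{Comparison with the oracle: Insight}
\label{sec:insight}
Let $N=2$, write $\calI=\calI(\calS_2\perp\calS_1)$, and let $\bP_2$ be an orthonormal basis for $\calI$. Fix a unit vector $\bq\in\calD$ that is not orthogonal to $\calI$. The program solved by iPursuit and its oracle version are
\begin{align*}
(\text{IP})\quad &\min_{\bc}\ \|\bc^T\bD\|_1 &&\text{s.t.}\quad \bc\in\calD,\quad \bc^T\bq=1,\\
(\text{OP})\quad &\min_{\bc}\ \|\bc^T\bD_2\|_1 &&\text{s.t.}\quad \bc\in\calI,\quad \bc^T\bq=1.
\end{align*}
Both are feasible linear programs with non-negative cost, so both have optimal points. A feasible point of (OP) is feasible for (IP) and has the same cost there, because it is orthogonal to $\calS_1$.

Given an optimal point $\bc^*$ of (IP), iPursuit forms the span $\calW$ of the columns of $\bD$ not orthogonal to $\bc^*$, and splits off the columns lying in $\calW$. As in \cite{RA}, the clustering is \emph{correct} when $\calW=\calS_2$. In that case all of $\bD_2$ is split off, and a column of $\bD_1$ goes with it only if it lies in $\calS_1\cap\calS_2$, where either label is valid. The following is Lemma~1 of \cite{RA}; we include a proof.

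\begin{lemma}
\label{lem:span}
If $\bD_2$ is indecomposable and $\bc^*$ is a non-zero vector in $\calI$, then the columns of $\bD$ not orthogonal to $\bc^*$ span $\calS_2$.
\end{lemma}

The real task is therefore to show that the optimal points of (IP) lie in $\calI$. Let $\bc$ be feasible for (IP), and let $\bu$ be its orthogonal projection onto $\calS_1$. We compare $\bc$ with
\begin{equation}
\bc'=\bc-\bu+(\bq^T\bu)\,\bp,\qquad
\bp=\frac{\bP_2\bP_2^T\bq}{\|\bq^T\bP_2\|^2}.
\label{eq:move}
\end{equation}
Subtracting $\bu$ brings the point into $\calI$, and the last term repairs the linear constraint. Thus $\bc'$ is feasible for (OP) and cannot do better than the oracle solution. Passing from $\bc$ to $\bc'$ removes the whole cost of $\bD_1$, which is at least $\calP(\bD_1,\calS_1)\|\bu\|$. It remains only to check that the cost of $\bD_2$ rises by less.

\subsection{Two subspaces: Exact recovery guarantee}
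Let $\bc_2$ be any optimal point of (OP), and let $\bd_1,\dots,\bd_{n_2}$ be the columns of $\bD_2$. Following \cite{RA}, set
\[
\alpha=\sum_{i=1}^{n_2}\sgn(\bc_2^T\bd_i)\,\bd_i,\qquad
\calL_0=\{i:\bc_2^T\bd_i=0\},
\]
and $n_0=|\calL_0|$. We abbreviate
\[
\calP=\calP(\bD_1,\calS_1),\qquad K=\|\alpha\|+n_0 .
\]
In this notation, the two sufficient conditions of \cite{RA} are
\begin{equation}
\frac{\calP}{2}>\|\bV_1^T\bV_2\|K,\qquad
\frac{\|\bq^T\bP_2\|}{2\|\bq^T\bV_1\|}\,\calP>\|\bV_2^T\bP_2\|K,
\label{eq:old}
\end{equation}
the second being void when $\bq^T\bV_1=0$. Finally, define
\[
\kappa=\|\bV_1^T\bV_2\|+\frac{\|\bq^T\bV_1\|}{\|\bq^T\bP_2\|}\,\|\bV_2^T\bP_2\| .
\]

\begin{theorem}
\label{thm:two}
Let $\bD$ follow Data Model 1 with $N=2$, and let $\bq\in\calD$ be a unit vector not orthogonal to $\calI$. Every feasible point $\bc$ of (IP) satisfies
\begin{equation}
\|\bc^T\bD\|_1-\|\bc_2^T\bD\|_1\ \ge\ (\calP-\kappa K)\,\|\bu\|,
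\label{eq:growth}
\end{equation}
where $\bu$ is the orthogonal projection of $\bc$ onto $\calS_1$. If \eqref{eq:old} holds, or more generally if
\begin{equation}
\calP>\kappa K,
\label{eq:new}
\end{equation}
then (IP) and (OP) have the same optimal points. If moreover $\bD_2$ is indecomposable, each of these points yields a correct clustering.
\end{theorem}

We comment on three aspects of the theorem.

\smallbreak
\noindent 1. \textit{It contains the main theorem of \cite{RA}.}\\
Under \eqref{eq:old}, the vector $\bc_2\in\calI$ is optimal for (IP). If it is the only optimal point of (OP), as the statement and proof in \cite{RA} take it to be, then it is the only optimal point of (IP).

\smallbreak
\noindent 2. \textit{No ordering hypothesis is required.}\\
It is also assumed in \cite{RA} that the optimal value of (OP) is smaller than that of the oracle program with $\calS_1$ and $\calS_2$ exchanged. This is a consequence of \eqref{eq:new}. Indeed, if the exchanged program is feasible, its optimal point is a non-zero vector of $\calD$ orthogonal to $\calS_2$. Such a vector cannot also be orthogonal to $\calS_1$, so it is feasible but not optimal for (IP).

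\smallbreak
\noindent 3. \textit{The two conditions measure two parts of one move.}\\
The first term of $\kappa$ pays for deleting $\bu$ in \eqref{eq:move}, and the second pays for repairing the constraint. The conditions \eqref{eq:old} reserve half of the saving $\calP$ for each part, while \eqref{eq:new} asks only that the saving cover the total.

\subsection{More than two subspaces}
With several subspaces, iPursuit splits off one cluster at a time. Consider a step at which $\bD_1,\dots,\bD_m$ remain, where $m\ge2$. Put
\[
\calS_{<m}=\calS_1+\cdots+\calS_{m-1},\qquad
\bD_{<m}=[\bD_1\ \cdots\ \bD_{m-1}],
\]
and let $\bT_{m-1}$ and $\bP_m$ be orthonormal bases for $\calS_{<m}$ and $\calI_m=\calI(\calS_m\perp\calS_{<m})$. Let the constraint vector $\bq_m$ be a unit vector in $\calS_{<m}+\calS_m$ not orthogonal to $\calI_m$. Let $\bc_m$ minimize $\|\bc^T\bD_m\|_1$ over $\bc\in\calI_m$ with $\bc^T\bq_m=1$, and define $K_m$ from $(\bc_m,\bD_m)$ as $K$ was defined from $(\bc_2,\bD_2)$.

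\begin{theorem}
\label{thm:many}
Let $\bD$ follow Data Model 1 with $N=m$, and let $\bD_m$ be indecomposable. If $\calP(\bD_{<m},\calS_{<m})>\kappa_mK_m$, where
\[
\kappa_m=\|\bT_{m-1}^T\bV_m\|+\frac{\|\bq_m^T\bT_{m-1}\|}{\|\bq_m^T\bP_m\|}\,\|\bV_m^T\bP_m\|,
\]
then the optimal points of (IP) with $\bq=\bq_m$ are exactly the solutions of the program defining $\bc_m$, and each of them identifies $\calS_m$.
\end{theorem}

This is Theorem~\ref{thm:two} applied to the two clusters $(\bD_{<m},\calS_{<m})$ and $(\bD_m,\calS_m)$, which follow Data Model 1 with $N=2$. It contains \cite[Theorem~4]{RA}, whose two conditions are \eqref{eq:old} for this pair.

\section{A Tight Example}
In $\mathbb{R}^2$, let $\bD_1$ consist of $n_1$ copies of $(1,0)^T$ and $\bD_2$ of $n_2$ copies of $(\cos\theta,\sin\theta)^T$. Take $\bq=(-\sin\phi,\cos\phi)^T$, where $0<\theta,\phi<\pi/2$. Then
\[
\calP=n_1,\qquad K=n_2,\qquad \kappa=\cos\theta+\sin\theta\tan\phi .
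\]
The feasible points of (IP) are $\bc=(s,\ \sec\phi+s\tan\phi)^T$ with $s\in\mathbb{R}$, and only $s=0$ is feasible for (OP). The cost is
\[
\|\bc^T\bD\|_1=n_1|s|+n_2\,|\kappa s+\sin\theta\sec\phi| ,
\]
which has $s=0$ as its unique minimizer if and only if $n_1>\kappa n_2$. For this family, \eqref{eq:new} is therefore necessary as well as sufficient for (IP) and (OP) to have the same optimal points. By comparison, \eqref{eq:old} requires $n_1>2n_2\max\{\cos\theta,\ \sin\theta\tan\phi\}$, and the ratio of the two thresholds tends to $2$ as $\phi\to0$.

\section*{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:span}}\\
Since $\bc^*$ is a non-zero vector in the span of the data, some columns are not orthogonal to it. They all belong to $\bD_2$, because $\bc^*\perp\calS_1$. Hence their span $\calW$ lies in $\calS_2$ but not in the hyperplane $\calH=\calS_2\cap(\bc^*)^\perp$ of $\calS_2$, and so $\calW+\calH=\calS_2$. If $\calW\ne\calS_2$, then $\calW$ and $\calH$ are proper subspaces of $\calS_2$, neither contains the other, and together they cover the columns of $\bD_2$. This contradicts indecomposability. \hfill$\square$

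\medskip
\noindent\textbf{Proof of Theorem \ref{thm:two}}\\
Let $\bc$ be feasible for (IP), let $\bu=\bV_1\bV_1^T\bc$, and write the point \eqref{eq:move} as
\[
\bc'=\bc+\be,\qquad \be=-\bu+(\bq^T\bu)\,\bp .
\]
Both $\bc-\bu$ and $\bp$ lie in $\calI$, and $\bq^T\bp=1$. Hence $\bc'\in\calI$ and $\bq^T\bc'=1$, that is, $\bc'$ is feasible for (OP). Since $\bu\in\calS_1$, $\bp\in\calI$ and $\|\bp\|=1/\|\bq^T\bP_2\|$,
\begin{equation}
\|\bV_2^T\be\|\le\|\bV_2^T\bu\|+|\bq^T\bu|\,\|\bV_2^T\bp\|\le\kappa\|\bu\| .
\label{eq:size}
\end{equation}

The map $\bc\mapsto\bc'$ is linear and fixes $\bc_2$. So if $\bc$ is close enough to $\bc_2$, both $\bc^T\bd_i$ and $\bc'^T\bd_i$ have the sign of $\bc_2^T\bd_i$ for every $i\notin\calL_0$. Using these signs outside $\calL_0$ and the triangle inequality on $\calL_0$, we get
\begin{align}
\|\bc'^T\bD_2\|_1-\|\bc^T\bD_2\|_1
&\le\be^T\alpha+\sum_{i\in\calL_0}|\be^T\bd_i|\nonumber\\
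&\le K\,\|\bV_2^T\be\| ,
\label{eq:loss}
\end{align}
where the last step holds because $\alpha$ and the unit vectors $\bd_i$ lie in $\calS_2$. By \eqref{eq:size}, \eqref{eq:loss} and the optimality of $\bc_2$ for (OP),
\begin{align*}
\|\bc^T\bD\|_1&=\|\bu^T\bD_1\|_1+\|\bc^T\bD_2\|_1\\
&\ge\calP\|\bu\|+\|\bc'^T\bD_2\|_1-\kappa K\|\bu\|\\
&\ge\|\bc_2^T\bD\|_1+(\calP-\kappa K)\|\bu\| .
\end{align*}
This is \eqref{eq:growth} for $\bc$ near $\bc_2$. For an arbitrary feasible $\bc$, apply it to the feasible point $\bc_t=(1-t)\bc_2+t\bc$ with $t>0$ small. The projection of $\bc_t$ onto $\calS_1$ is $t\bu$, so convexity gives
\begin{align*}
\|\bc^T\bD\|_1-\|\bc_2^T\bD\|_1
&\ge t^{-1}\big(\|\bc_t^T\bD\|_1-\|\bc_2^T\bD\|_1\big)\\
&\ge(\calP-\kappa K)\|\bu\| .
\end{align*}

The conditions \eqref{eq:old} say that each of the two terms of $\kappa K$ is less than $\calP/2$, so they imply \eqref{eq:new}. Under \eqref{eq:new}, inequality \eqref{eq:growth} shows that $\bc_2$ is optimal for (IP) and that every optimal point has $\bu=0$, that is, lies in $\calI$. The two costs agree on $\calI$, so (IP) and (OP) have the same optimal points. These points are non-zero, and Lemma~\ref{lem:span} gives the claim about clustering. \hfill$\square$

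\end{document}
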